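# List replicability and the cubical complex of non-concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blondal, Hatami, Hatami, Lalov and Tretiak computed the list replicability number of an extremal concept class from its cubical complex. We ask what replaces this complex for other classes. We show that the cubical complex of the *complement*, read through stable homotopy, gives a lower bound for every class. On $n$ points, this bound is exact whenever the list replicability number is at least $n/2+2$.

We deduce that almost every class has list replicability number $n-(1+o(1))\log_2\log_2 n$. We also prove a universality theorem. Every map from a sphere to a finite complex yields classes for which the extremal formula $\mathrm{LR}=\mathrm{VC}+1$ holds if the map is stably null-homotopic, and fails by a constant factor otherwise. Some of these classes satisfy the formula although all their extremal extensions have VC dimension larger by a constant factor.

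## 1 Introduction

The list replicability number $\mathrm{LR}(\mathcal C)$ measures how far the output of a learner for a class $\mathcal C$ can be confined to a short list [CMY23, DPVV23]. Blondal et al. [BHH+25] identified $\mathrm{LR}(\mathcal C)-1$ with a simplicial covering dimension $\mathrm{SC}(\mathcal C)$. For an extremal class $\mathcal E$ other than the full cube, they proved
$$\mathrm{LR}(\mathcal E)=\dim\Gamma_{\mathcal E}+1=\mathrm{VC}(\mathcal E)+1,\tag{1}$$
where $\Gamma_{\mathcal E}$ is the cubical complex spanned by the concepts.

For other classes this complex can say very little. The even-parity class on $n$ points has VC dimension $n-1$, yet its cubical complex consists of isolated vertices. This suggests a question: *is there another cubical complex that computes list replicability, and what does it say about when (1) holds?*

We answer this question using the class $\overline{\mathcal C}$ of non-concepts. We define a parameter $\mathrm{fit}(\overline{\mathcal C})$, which counts how many arbitrarily labeled points can be fitted continuously by the cubical complex of $\overline{\mathcal C}$. We then prove
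$$\mathrm{LR}(\mathcal C)+\mathrm{fit}(\overline{\mathcal C})=n\qquad\text{whenever }\mathrm{LR}(\mathcal C)\ge n/2+2.\tag{2}$$
This range contains almost all classes. It also contains classes for which the validity of $\mathrm{LR}=\mathrm{VC}+1$ is decided by any prescribed element of the stable homotopy groups of spheres.

### 1.1 Preliminaries and definitions

#### 1.1.1 Concept classes and list replicability

Throughout, $\mathcal X$ is a domain of size $n$, the class $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ is nonempty, and $\overline{\mathcal C}=\{\pm1\}^{\mathcal X}\setminus\mathcal C$. Write $I=[-1,1]$. The *cubical complex* $\Gamma_{\mathcal D}$ of a class $\mathcal D$ is the union of the faces of $I^{\mathcal X}$ whose vertices all lie in $\mathcal D$.

A class $\mathcal D$ *strongly shatters* $U$ if $\Gamma_{\mathcal D}$ has a face whose set of free coordinates is $U$. It is *extremal* if it strongly shatters every set that it shatters. From the definitions,
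$$\mathcal D\text{ does not shatter }\mathcal X\setminus U\iff\overline{\mathcal D}\text{ strongly shatters }U.\tag{3}$$
Applying (3) to both $\mathcal D$ and $\overline{\mathcal D}$ shows that complements of extremal classes are extremal.

As in [BHH+25], a *distribution* is a vector $\mu\in\mathbb R^{\mathcal X}$ with $\|\mu\|_1=1$. It gives mass $|\mu_x|$ to the example $(x,\operatorname{sign}\mu_x)$. Let $\Delta_{\mathcal C}$ be the set of distributions on which some concept has zero loss. Let $\Delta_{\le k}$ be the set of all distributions with at most $k$ nonzero coordinates.

The number $\mathrm{LR}(\mathcal C)$ is the least $L$ with the following property. For all $\epsilon,\delta>0$ there is a learner such that, for each $\mu\in\Delta_{\mathcal C}$, some list of $L$ hypotheses of loss at most $\epsilon$ contains its output with probability at least $1-\delta$. We use the identity $\mathrm{LR}=\mathrm{SC}+1$ in the following form.

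**Theorem 1.1** ([BHH+25, Theorem 4.1 and Lemma 3.1]; see also [CMY23]). *We have $\mathrm{LR}(\mathcal C)\le d+1$ if and only if, for every $\epsilon>0$, there is an open cover $\{U_h\}_{h\in\{\pm1\}^{\mathcal X}}$ of $\Delta_{\mathcal C}$ such that $\operatorname{loss}_\mu(h)<\epsilon$ on $U_h$ and no point lies in more than $d+1$ sets.*

#### 1.1.2 Stable maps and fits

We allow a map to depend on a hidden parameter that solves a fixed-point equation.

**Definition 1.2 (Stable map).** Let $P$ be a compact polyhedron. A *stable map* from $P$ to $Y$ consists of a bounded continuous map $\psi:P\times\mathbb R^m\to\mathbb R^m$, for some $m\ge0$, and a continuous map
$$g:\{(a,u):\psi(a,u)=u\}\to Y.$$
The points $g(a,u)$ are its *values* at $a$.

By Brouwer's theorem there is at least one value at every point. Ordinary maps are the case $m=0$, and stable maps can be composed with ordinary maps on either side. The use of parametrized fixed points to describe stable homotopy goes back to Dold [Dol74]. The word "stable" has its homotopy-theoretic meaning here and does not refer to global stability.

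**Definition 1.3 (Fit).** A point $y\in I^{\mathcal X}$ is *$\epsilon$-accurate* for $\mu$ if $y_x=\operatorname{sign}\mu_x$ whenever $|\mu_x|\ge\epsilon$. A compact polyhedron $A$ of distributions *fits* into $Y\subseteq I^{\mathcal X}$ if, for every $\epsilon>0$, there is a continuous map $A\to Y$ whose value at each $\mu$ is $\epsilon$-accurate for $\mu$. It *stably fits* if this holds with a stable map, all of whose values are accurate.

We let $\mathrm{fit}(\mathcal D)$ be the largest $k\in\{0,\dots,n\}$ such that $\Delta_{\le k}$ stably fits into $\Gamma_{\mathcal D}$.

### 1.2 Main contributions

The first theorem is the duality behind (2).

**Theorem A.** *Let $1\le k<n$. If $\mathrm{LR}(\mathcal C)\le n-k$, then $\Delta_{\le k}$ stably fits into $\Gamma_{\overline{\mathcal C}}$. The converse holds when $n\ge2k+2$.*

To obtain (2), apply the first part with $k=n-\mathrm{LR}(\mathcal C)$, if this is positive, and the converse with $k+1$. After adding freely labeled points, the formula becomes exact for every class.

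**Corollary 1.4.** *For every $\mathcal C$ and every $t\ge n+2$,*
$$\mathrm{LR}(\mathcal C\times\{\pm1\}^t)=n+t-\mathrm{fit}(\overline{\mathcal C}).$$

*Remark 1.5.* The closest earlier work is by Zhang [Zha26, Sections 3.1 and 4.4], who already uses the complement of the realizable region.

- Zhang's cubical carrier theorem gives $\mathrm{LR}\le n-k$ from nested subsets of this complement with vanishing low-degree homology. This condition is sufficient for all $k\le n-3$, including values outside the range of our converse.
- Zhang also obtains upper bounds by embedding compatible sections after adding free coordinates.
- For $k=2$, Zhang gives an exact test in terms of integer weights on components of missing vertices.

Theorem A gives an exact criterion for every $k\le n/2-1$. Theorem C below shows why stable homotopy has to appear in it.

The first application concerns typical classes.

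**Theorem B.** *Let $\mathcal C$ be a uniformly random subset of $\{\pm1\}^n$, and put $\ell=\log_2\log_2n$. With probability $1-o(1)$,*
$$n-\ell-3\le\mathrm{LR}(\mathcal C)\le n-\ell+O(\log\ell),\qquad\text{whereas}\qquad\mathrm{VC}(\mathcal C)=n-\log_2n+O(1).$$

Thus $\mathrm{LR}=\mathrm{VC}+1$ fails for almost every class, by $(1-o(1))\log_2n$. For the much smaller classes given by random $N\times N$ sign matrices, an upper bound of $O(\log N)$ appears in [BHH+26].

A map is *stably null-homotopic* if one of its iterated suspensions is null-homotopic.

**Theorem C (Main theorem).** *Let $M$ be a connected finite simplicial complex, and let $\alpha:\mathbb S^j\to M$ be continuous, with $j\ge1$. There is a positive integer $\gamma$ such that, for every $N\ge1$, some finite class $\mathcal C$ satisfies $\mathrm{VC}(\mathcal C)=\gamma N$ and*
$$\mathrm{LR}(\mathcal C)=\begin{cases}\gamma N+1&\text{if }\alpha\text{ is stably null-homotopic},\\(\gamma+1)N+1&\text{otherwise.}\end{cases}$$
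*Moreover, if $\alpha$ is not null-homotopic, then every extremal class $\mathcal E\supseteq\mathcal C$ has $\mathrm{VC}(\mathcal E)\ge(\gamma+1)N$.*

For example, let $\alpha$ be $m$ times the Hopf map in $\pi_3(\mathbb S^2)$. The resulting classes satisfy $\mathrm{LR}=\mathrm{VC}+1$ exactly when $m$ is even. Homology does not distinguish these maps.

*Proof overview of Theorems A and C.* A list replicable learner amounts to a small perturbation that moves $\Delta_{\mathcal C}$ off $\Delta_{\le k}$. A fit into $\Gamma_{\overline{\mathcal C}}$ moves $\Delta_{\le k}$ off $\Delta_{\mathcal C}$. One would like to pass between the two by inverting the perturbation. The inverse is multivalued, but it is a stable map, and Freudenthal's theorem yields an ordinary map when $n\ge2k+2$.

For Theorem C we build a copy of $M$ into $\Gamma_{\overline{\mathcal C}}$, so that fitting sparse distributions requires contracting $\alpha$. A learner needs only a stable contraction, while an extremal extension supplies an ordinary one. ∎

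By (1), an extremal extension of $\mathcal C$ bounds $\mathrm{LR}(\mathcal C)$ from above. The last part of Theorem C shows that this method can lose a constant factor.

**Corollary 1.6.** *There are $c>0$ and classes of arbitrarily large VC dimension with $\mathrm{LR}(\mathcal C)=\mathrm{VC}(\mathcal C)+1$, all of whose extremal extensions have VC dimension at least $(1+c)\mathrm{VC}(\mathcal C)$.*

*Proof.* Let $\alpha:\mathbb S^1\to\mathbb S^1\vee\mathbb S^1$ be the commutator of the two circles. It is not null-homotopic. Its suspension is, because $\pi_2$ is abelian. ∎

Chase et al. [CCH+24] found classes whose extremal extensions are exponentially larger in VC dimension. Their obstruction is the dual VC dimension, which also forces $\mathrm{LR}$ to be large [CCMY24]. Corollary 1.6 separates extremal extensions from $\mathrm{LR}$ itself.

### 1.3 Concluding remarks

The two ways of separating $\Delta_{\mathcal C}$ from $\Delta_{\le k}$ have a classical analogue. For a compact set in Euclidean space, they correspond to the covering dimension and to Štanko's embedding dimension; see [Edw75].

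We do not know whether the range in Theorem A can be extended. The gap in Corollary 1.6 is also only a small constant factor.

**Question 1.7.** Does (2) hold for every class?

**Question 1.8.** Is the least VC dimension of an extremal extension of $\mathcal C$ bounded by a function of $\mathrm{LR}(\mathcal C)$?

### 1.4 Paper organization

Section 2 recalls the topology we need, and Section 3 proves two lemmas used throughout. Sections 4, 5 and 6 prove Theorems A, B and C.

## 2 Background

**Notation.** Distances to sets are measured in $\ell_\infty$. The map $\operatorname{clip}$ truncates each coordinate to $I$. The $d$-skeleton of $I^{\mathcal X}$ is denoted $Z_d$. A space is $(-1)$-connected if it is nonempty. For a finite set $T$, put
$$P_k(T)=\{w\in[0,1]^T:|\operatorname{supp}w|\le k\}.$$
For a face $\tau$ of this cubical complex, $U(\tau)$ is the set of coordinates that equal $1$ throughout $\tau$. Thus $\dim\tau\le k-|U(\tau)|$.

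### 2.1 Cubical complexes and carriers

A simplicial complex $K$ on a finite set $V$ has the realization
$$\{p\in[0,1]^V:\max p=1,\ \operatorname{supp}p\in K\}.\tag{4}$$
After rescaling $[0,1]$ to $I$, all subcomplexes of $K$ become unions of faces of $I^V$. For any union $Y$ of faces of a cube,
$$\operatorname{dist}(y,Y)\le\tfrac12\ \Longrightarrow\ \operatorname{clip}(2y)\in Y.\tag{5}$$

A *carrier* on a finite simplicial or cubical complex assigns to each cell $\tau$ a subspace $Y(\tau)$ of a fixed space, with $Y(\tau')\subseteq Y(\tau)$ for $\tau'\subseteq\tau$. An ordinary or stable map is *carried* by $Y$ if its values on each $\tau$ lie in $Y(\tau)$. The following standard facts are proved cell by cell; see [Bjö95, Lemma 10.1] and [Hat02, Lemma 4.6].

**Lemma 2.1 (Carrier lemma).**

1. *If each $Y(\tau)$ is $(\dim\tau-1)$-connected, then a carried map exists.*
2. *If each $Y(\tau)$ is $(\dim\tau)$-connected, then any two carried maps are homotopic through carried maps.*
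3. *Let $Y(\tau)\subseteq Y'(\tau)$ be two carriers such that each pair $(Y'(\tau),Y(\tau))$ is $(\dim\tau)$-connected. If some map is carried by $Y'$, then some map is carried by $Y$.*

### 2.2 Suspensions

Let $Y$ be a nonempty compact polyhedron, and let $\mathbb B^m$ be the Euclidean unit ball, with $m\ge1$. The join $Y*\mathbb S^{m-1}$ is $Y\times\mathbb B^m$ with $Y\times\{u\}$ collapsed to a point for each $u\in\mathbb S^{m-1}$. We write its points as $[y,u]$.

Let $J^m(Y)$ be the space of maps $\mathbb B^m\to Y*\mathbb S^{m-1}$ that restrict to the identity on $\mathbb S^{m-1}$. This construction preserves inclusions. We regard $Y$ as a subspace of $J^m(Y)$ through $y\mapsto(u\mapsto[y,u])$.

Collapsing a ball $\{y_0\}\times\mathbb B^m$ is a homotopy equivalence from the join to the reduced suspension $\Sigma^mY$. It induces a weak equivalence $J^m(Y)\to\Omega^m\Sigma^mY$, under which the inclusion of $Y$ becomes the usual suspension map. We therefore have the following facts, the first by Freudenthal's theorem [Hat02, Corollary 4.24].

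- **(F1)** If $Y$ is $(d-1)$-connected with $d\ge2$, then the pair $(J^m(Y),Y)$ is $(2d-1)$-connected.
- **(F2)** If $Y$ is contractible, then $J^m(Y)$ is weakly contractible.
- **(F3)** If $Y$ is connected, then $\alpha:\mathbb S^j\to Y$ is null-homotopic in $J^m(Y)$ if and only if $\Sigma^m\alpha$ is null-homotopic.

## 3 Stable map toolkit

We first restate Theorem 1.1 in terms of fits. Maps to a skeleton of the cube are used in the same way for upper bounds in [Zha26].

**Lemma 3.1.** *We have $\mathrm{LR}(\mathcal C)\le d+1$ if and only if $\Delta_{\mathcal C}$ fits into $Z_d$.*

*Proof.* Take a cover $\{U_h\}$ as in Theorem 1.1. A subordinate partition of unity maps $\Delta_{\mathcal C}$ to the $d$-skeleton of the simplex with vertex set $\{\pm1\}^{\mathcal X}$. To each simplex of this skeleton, assign the $d$-skeleton of the smallest cube face containing its vertices. These carriers are $(d-1)$-connected, so Lemma 2.1 gives a carried map to $Z_d$. If $|\mu_x|\ge\epsilon$, then every $h$ with $\mu\in U_h$ has $h(x)=\operatorname{sign}\mu_x$. Hence the composite map is $\epsilon$-accurate.

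Conversely, let $g:\Delta_{\mathcal C}\to Z_d$ be $\epsilon$-accurate. The open sets
$$O_h=\{y\in Z_d:y_x\ne-h(x)\text{ for all }x\}$$
cover $Z_d$. Since $\dim Z_d\le d$, they can be shrunk to an open cover in which no point lies in more than $d+1$ sets. Pull this cover back by $g$. If $g(\mu)\in O_h$, then $h$ errs only on points of mass less than $\epsilon$, so its loss is less than $n\epsilon$. Theorem 1.1 applies. ∎

The next lemma connects Definition 1.2 with suspensions.

**Lemma 3.2.** *Let $Y$ be a carrier on $P$ whose values are nonempty unions of faces of $I^q$. There is a stable map carried by $Y$ if and only if, for some $m\ge1$, there is an ordinary map $P\to J^m(I^q)$ carried by $\tau\mapsto J^m(Y(\tau))$.*

*Proof.* Given such an ordinary map $F$, write $F(a)(u)=[g(a,u),\phi(a,u)]$. Set $\phi(a,u)=u$ outside $\mathbb B^m$, and put $\psi=u-\phi$. This map is bounded and continuous. Its fixed points are the zeros of $\phi$, where $g$ is well defined and continuous. Thus $(\psi,g)$ is a carried stable map.

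Conversely, let $(\psi,g)$ be a carried stable map. After adding a dummy variable and rescaling $u$, we may assume that $m\ge1$ and $\|\psi\|_2\le1/2$. Multiply $\psi$ by a $[0,1]$-valued cutoff that equals $1$ for $\|u\|_2\le1/2$ and $0$ for $\|u\|_2\ge1$. This leaves the fixed points unchanged.

Put $\phi=u-\psi$, and extend $g$ to a map $P\times\mathbb B^m\to I^q$ by Tietze's theorem. By compactness, there is $0<\delta<1$ such that, for every cell $\tau$,
$$a\in\tau\ \text{ and }\ \|\phi(a,u)\|_2\le\delta\quad\Longrightarrow\quad\operatorname{dist}(g(a,u),Y(\tau))\le\tfrac12.$$
Define
$$F(a)(u)=\left[\operatorname{clip}(2g(a,u)),\ \frac{\phi(a,u)}{\max(\delta,\|\phi(a,u)\|_2)}\right].$$
Each $F(a)$ is the identity on $\mathbb S^{m-1}$. For $a\in\tau$, the first coordinate lies in $Y(\tau)$ when $\|\phi\|_2\le\delta$, by (5). Otherwise the second coordinate lies on the sphere, and the first is irrelevant. So $F$ is carried as required. ∎

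## 4 Theorem A: List replicability and the complement of a class

### 4.1 Symmetry of stable fits

Let $A$ be a nonempty subcomplex of the $\ell_1$-unit sphere, and let $\operatorname{cone}A=\{\lambda a:\lambda\ge0,\ a\in A\}$. Every $y\in I^{\mathcal X}$ determines the partial labeling $\{(x,y_x):|y_x|=1\}$. Let $A^\vee$ consist of the points for which this labeling is nonempty and is not the sign pattern of a point of $A$. Then
$$\Delta_{\mathcal C}^\vee=\Gamma_{\overline{\mathcal C}}\qquad\text{and}\qquad\Delta_{\le k}^\vee=Z_{n-k-1}.\tag{6}$$

**Proposition 4.1.** *Let $A$ and $B$ be nonempty subcomplexes of the $\ell_1$-unit sphere. If $B$ stably fits into $A^\vee$, then $A$ stably fits into $B^\vee$.*

*Proof.* Fix $0<\epsilon\le1/(4n)$ and an $\epsilon$-accurate stable map $(\psi,g)$ from $B$ to $A^\vee$. Extend $g$ to a map $B\times\mathbb R^m\to I^{\mathcal X}$. For $z\in\operatorname{cone}B$ with $\|z\|_1\ge1/2$, put
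$$\Psi(z,u)=\psi(z/\|z\|_1,u),\qquad G(z,u)=g(z/\|z\|_1,u).$$
By Tietze's theorem these maps extend to $\mathbb R^{\mathcal X}\times\mathbb R^m$, with $\Psi$ bounded and $G$ taking values in $I^{\mathcal X}$.

For $a\in A$, consider the following fixed-point equation in $(u,v)$:
$$u=\Psi(z,u),\qquad v=G(z,u),\qquad\text{where }z=a-2\epsilon v.\tag{7}$$
Every solution has $1/2\le\|z\|_1\le3/2$.

We claim that no solution has $z\in\operatorname{cone}B$. Otherwise $v$ is a value of the given stable map at $b=z/\|z\|_1$. So $v$ lies in $A^\vee$ and is $\epsilon$-accurate for $b$. Consider any $x$ with $|v_x|=1$. If $|b_x|\ge\epsilon$, then $z_xv_x>0$. If $|b_x|<\epsilon$, then $|z_x|<2\epsilon$. In both cases
$$a_xv_x=z_xv_x+2\epsilon>0.$$
Thus the sign pattern of $a$ extends the partial labeling of $v$. Since $A$ is a subcomplex and $a\in A$, this contradicts $v\in A^\vee$.

The set of solutions $(a,u,v)$ is compact. Hence there is $0<\eta\le\epsilon$ with $\operatorname{dist}(z,\operatorname{cone}B)>\eta$ at every solution. Setting the coordinates with $|z_x|<\eta$ to zero leaves $z$ outside $\operatorname{cone}B$. It follows that $\operatorname{clip}(z/\eta)\in B^\vee$.

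If $|a_x|\ge3\epsilon$, then $z_x$ has the sign of $a_x$ and $|z_x|\ge\eta$. So equation (7), together with the map $\operatorname{clip}(z/\eta)$, is a $3\epsilon$-accurate stable map from $A$ to $B^\vee$. ∎

### 4.2 Removing the hidden parameter

**Proposition 4.2.** *Let $d\ge2$, and let $A$ be a subcomplex of the $\ell_1$-unit sphere with $\dim A\le2d-1$. If $A$ stably fits into $Z_d$, then it fits into $Z_d$.*

*Proof.* Triangulate $A$ with simplices of diameter less than $\epsilon$. For a simplex $\tau$, let $Y(\tau)$ consist of the points $y\in Z_d$ such that $y_x=b$ whenever $b\in\{\pm1\}$ and $b\mu_x\ge\epsilon$ for all $\mu\in\tau$. This defines a carrier. Each $Y(\tau)$ is the $d$-skeleton of a cube face, so it is $(d-1)$-connected.

An $\epsilon$-accurate stable map is carried by $Y$. By Lemma 3.2, some ordinary map is carried by $J^m(Y(\cdot))$. By (F1) and Lemma 2.1(3), some ordinary map is carried by $Y$. Such a map is $2\epsilon$-accurate. ∎

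*Proof of Theorem A.* Put $d=n-k-1$. By Proposition 4.1 and (6), $\Delta_{\mathcal C}$ stably fits into $Z_d$ if and only if $\Delta_{\le k}$ stably fits into $\Gamma_{\overline{\mathcal C}}$. Lemma 3.1 now gives the first assertion. If $n\ge2k+2$, then $d\ge2$ and $\dim\Delta_{\mathcal C}=n-1\le2d-1$. Proposition 4.2 and Lemma 3.1 give the converse. ∎

*Proof of Corollary 1.4.* We have $\mathrm{fit}(\overline{\mathcal C})\le n-1$, because the uniform distribution labeled by a concept cannot be fitted by $\Gamma_{\overline{\mathcal C}}$. By Theorem A, it suffices to show that adding one free point $x$ does not change this parameter. The new complex is $\Gamma_{\overline{\mathcal C}}\times I$, and restricting to $\mathcal X$ shows that the parameter does not increase.

For the other direction, let $1\le k\le n$ and $\epsilon<1$. For $\mu\in\Delta_{\le k}$ over $\mathcal X\cup\{x\}$ with $\|\mu|_{\mathcal X}\|_1\ge\epsilon$, let $\theta(\mu)$ be the normalization of $\mu|_{\mathcal X}$. The remaining distributions form two cones over copies of $\Delta_{\le k-1}$. Since $\Delta_{\le k}$ over $\mathcal X$ is $(k-2)$-connected, $\theta$ extends across these cones. Compose an $\epsilon$-accurate stable map with $\theta$, and use $\operatorname{clip}(\mu_x/\epsilon)$ in the new coordinate. The result is $\epsilon$-accurate. ∎

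## 5 Theorem B: List replicability of a random class

The VC dimension is determined by (3). A fixed $k$-set has $2^{n-k}$ disjoint candidate faces, each contained in $\Gamma_{\overline{\mathcal C}}$ with probability $2^{-2^k}$. If $2^k\ge n$, the set is strongly shattered with probability at most $1/n$. If $2^k\le n/2$, all $k$-sets are strongly shattered except with probability at most $n^k\exp(-2^{n/2-k})$. Hence $\mathrm{VC}(\mathcal C)=n-\log_2n+O(1)$ with probability $1-o(1)$.

List replicability requires these faces to be joined up, which happens only in much smaller dimension.

### 5.1 Lower bound

The next lemma is a necessary condition in the case $k=2$; compare the codimension-two test of [Zha26].

**Lemma 5.1.** *Let $\mathcal D\subseteq\{\pm1\}^S$ and $x_0\in S$. If $\Delta_{\le2}$ stably fits into $\Gamma_{\mathcal D}$, then some component of $Y=\Gamma_{\mathcal D}\cap\{y_{x_0}=1\}$ has at least $|S|$ vertices.*

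*Proof.* Let $P$ be the tree formed by the segments from $\mathbf e_{x_0}$ to $(\mathbf e_{x_0}+b\mathbf e_x)/2$, for $x\ne x_0$ and $b=\pm1$. A $\frac12$-accurate stable map has values in $Y$ on $P$, and in $Y\cap\{y_x=b\}$ at the corresponding leaf. Lemma 3.2 gives a map $P\to J^m(Y)$ that sends this leaf into $J^m(Y\cap\{y_x=b\})$.

For $F=[g,\phi]\in J^m(Y)$ and a component $K$ of $Y$, consider the self-map of $\mathbb B^m/\partial\mathbb B^m$ that equals $\phi$ where $\|\phi\|_2<1$ and $g\in K$, and equals the base point elsewhere. Call its degree $\deg_KF$. These degrees are locally constant in $F$, and they sum to $\deg\phi=1$.

Some component $K$ therefore has nonzero degree throughout $P$. Looking at the leaves, $K$ meets every facet $\{y_x=b\}$ with $x\ne x_0$. A spanning tree of its graph then has an edge in each of $|S|-1$ directions. ∎

Let $k=\lceil\log_2\log_2(6n)\rceil+2$. Fix $S\subseteq\mathcal X$ of size $n-k+2$, and let $\mathcal D=\{\pm1\}^S\setminus\mathcal C|_S$. Each pattern lies in $\mathcal D$ independently with probability $p=2^{-2^{k-2}}\le1/(6n)$.

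If $\mathrm{LR}(\mathcal C)\le n-k$, then $\mathrm{LR}(\mathcal C|_S)\le|S|-2$. Put $s=|S|-1$. By Theorem A and Lemma 5.1, $\mathcal D$ contains a connected set of $s+1$ vertices in a fixed $s$-dimensional cube. There are at most $2^s(es)^s$ such sets, so this event has probability at most $(2esp)^s=o(1)$. Thus, with probability $1-o(1)$,
$$\mathrm{LR}(\mathcal C)\ge n-k+1\ge n-\ell-3.$$

### 5.2 Upper bound

#### 5.2.1 Toolkit

For a family $\mathcal F$ of nonempty subsets of a finite set $V$, let $K(\mathcal F)$ be the complex of subsets of $V$ that contain no member of $\mathcal F$. The next lemma adapts to hypergraphs the deletion and link argument used by Meshulam [Mes03] for independence complexes.

**Lemma 5.2.** *Let $i\ge0$, and suppose that $K(\mathcal F)$ is not $(i-1)$-connected. Then there are disjoint sets $S_1,\dots,S_r\subseteq V$, possibly with $r=0$, such that $|S_a|\ge2$, $\sum_a(|S_a|-1)\le i$, and the following holds. For every $v\in V\setminus\bigcup_aS_a$, the family $\mathcal F$ contains a set $A\cup\{v\}$ with*
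$$A\subseteq\bigcup_aS_a\qquad\text{and}\qquad|A\cap(S_a\cup\dots\cup S_r)|<|S_a|\ \text{ for all }a.\tag{8}$$

*Proof.* We use induction on $i$. If $K(\mathcal F)$ has no vertices, take $r=0$ and $A=\varnothing$. This includes the case $i=0$.

Otherwise, delete the members of $\mathcal F$ of size at least two one at a time, largest first. The final complex is a nonempty simplex. So at some step we delete a set $S$ and leave a family $\mathcal F'$, where $K'=K(\mathcal F')$ is $(i-1)$-connected and $K''=K(\mathcal F'\cup\{S\})$ is not. In particular $S\in K'$. Its link in $K'$ is the complex
$$L=K(\{F\setminus S:F\in\mathcal F'\})$$
on $V\setminus S$.

The complex $K'$ is obtained from $K''$ by attaching the contractible complex $S*L$ along $\partial S*L$. If $\partial S*L$ were $(i-1)$-connected, the pair $(K',K'')$ would be $i$-connected, and $K''$ would be $(i-1)$-connected. Hence $\partial S*L$ is not $(i-1)$-connected. It is the $(|S|-1)$-fold suspension of $L$, so $i'=i-|S|+1$ is nonnegative and $L$ is not $(i'-1)$-connected.

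The induction hypothesis for $L$ gives sets $S_2,\dots,S_r$. Put $S_1=S$. For each $v$ outside these sets, it also gives $F\in\mathcal F'$ containing $v$ such that $A=F\setminus\{v\}$ lies in $\bigcup_aS_a$ and satisfies the inequalities in (8) for $a\ge2$. The inequality for $a=1$ holds because $|F|\le|S|$. ∎

**Lemma 5.3.** *For sets $S_a$ as in Lemma 5.2, at most $2^i(i+1)^{24}$ sets $A$ satisfy (8).*

*Proof.* Group the sets $S_a$ by the integer $b\ge1$ with $2^b\le|S_a|<2^{b+1}$. There are at most $\log_2(i+1)$ groups. Consider a group with $\rho$ members, and let $\omega\ge\rho2^{b-1}$ be the sum of $|S_a|-1$ over the group.

If $\rho\le24$, the union of the group has at most $2^{\omega+24}$ subsets. If $\rho\ge25$, apply (8) to the first member of the group. It shows that $A$ has fewer than $t=2^{b+1}$ elements in the union, which has size at most $\rho t$. This leaves at most $(e\rho)^t\le2^{\rho t/4}\le2^\omega$ choices. Multiplying over the groups proves the lemma. ∎

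#### 5.2.2 Proof of the upper bound

Let $k$ be the largest integer with
$$Q:=2^k(k+1)^{24}\le\tfrac12\log_2n.$$
Then $k=\ell-O(\log\ell)$. Identify each hypothesis with its set of positive points. For $|U|\le k$, let $K_U$ be the complex of sets $S\subseteq\mathcal X\setminus U$ such that
$$B\cup F\notin\mathcal C\qquad\text{for all }B\subseteq U\text{ and all }\varnothing\ne F\subseteq S.$$
These complexes shrink as $U$ grows.

We claim that, with probability $1-o(1)$, every $K_U$ is $(k-|U|-1)$-connected. Suppose that this fails for $U$. Apply Lemmas 5.2 and 5.3 to the family of nonempty $F\subseteq\mathcal X\setminus U$ such that $B\cup F\in\mathcal C$ for some $B\subseteq U$. We obtain a tuple $(U,S_1,\dots,S_r)$ involving at most $2k$ points. For every other point $v$, one of at most $Q$ specified sets $B\cup A\cup\{v\}$ lies in $\mathcal C$.

For a fixed tuple, these events are independent for different $v$, and each has probability at most $1-2^{-Q}\le1-n^{-1/2}$. There are $n^{O(k)}$ tuples. The failure probability is therefore at most $n^{O(k)}\exp(-(n-2k)/\sqrt n)=o(1)$.

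Assume that the claim holds. Lemma 2.1 gives a map $p$ on $P_k(\mathcal X)$ carried by $\tau\mapsto K_{U(\tau)}$. We use the realization (4), so that $p$ takes values in $[0,1]^{\mathcal X}$. For $\mu\in\Delta_{\le k}$, put
$$s=\operatorname{clip}(\mu/\epsilon),\qquad w_x=\min(1,2|s_x|),\qquad t_x=\max(0,2s_x-1),$$
and define $g(\mu)=2(t+p(w))-\mathbf 1$.

Let $U=\{x:w_x=1\}$. The vector $t$ is supported in $U$. The vector $p(w)$ is supported on a face of $K_U$, and one of its coordinates equals $1$. Hence every vertex of the smallest cube face containing $g(\mu)$ has the form $B\cup F$, with $B\subseteq U$ and $\varnothing\ne F\subseteq\operatorname{supp}p(w)$. This shows that $g(\mu)\in\Gamma_{\overline{\mathcal C}}$.

If $s_x=\pm1$, then $x\in U$ and $g(\mu)_x=s_x$. So $g$ is $\epsilon$-accurate, and Theorem A gives $\mathrm{LR}(\mathcal C)\le n-k$. ∎

## 6 Theorem C: List replicability and stable homotopy

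### 6.1 Discussion and overview of the proof

Fix $\alpha:\mathbb S^j\to M$, and put $k=j+2$ and $T=\{0,\dots,k\}$. We cover a sphere by $k+1$ balls and replace one of them by the mapping cylinder of $\alpha$. We then encode the resulting space in a class. Some coordinates record a point of the space. The others form switches, each of which confines this point to one member of the cover.

### 6.2 A covering problem associated with the map

For $1\le i\le k+1$, let $R_i=\{w\in P_i(T):\max w=1\}$. The space $R_k$ is a $(k-1)$-sphere, covered by the sets $D_x=\{w\in R_k:w_x=1\}$.

For $\varnothing\ne U\subsetneq T$, the intersection $D_U=\bigcap_{x\in U}D_x$ is star-shaped about the indicator vector of $U$, so it is contractible. Also $D_T=\varnothing$. The set $D_0$ is a cone over
$$\partial D_0=D_0\cap\bigcup_{x\ne0}D_x\cong\mathbb S^j.$$

A simplicial mapping cylinder [Hat02, Section 2.C] gives a finite complex $Y_0\simeq M$ containing $\partial D_0$, whose inclusion represents $\alpha$. Glue $Y_0$ to $\bigcup_{x\ne0}D_x$ along $\partial D_0$, and put $Y_x=D_x$ for $x\ne0$. Then $Y_U:=\bigcap_{x\in U}Y_x$ equals $D_U$ for every nonempty $U\ne\{0\}$. After triangulating and using (4), we regard all the $Y_x$ as unions of faces of a cube $I^q$.

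An *$i$-section* is a map $R_i\to I^q$ whose value at $w$ lies in $Y_x$ whenever $w_x=1$. Equivalently, it is carried by $\tau\mapsto Y_{U(\tau)}$. A *stable $i$-section* is a stable map with the same property.

**Lemma 6.1.**

1. *There is a $(k-1)$-section, and there is no stable $(k+1)$-section.*
2. *There is a $k$-section if and only if $\alpha$ is null-homotopic.*
3. *There is a stable $k$-section if and only if $\alpha$ is stably null-homotopic.*

*Proof.* For (1), use the inclusion on $R_{k-1}\cap\bigcup_{x\ne0}D_x$. The rest of $R_{k-1}$ is a cone over $R_{k-1}\cap\partial D_0$. This is a proper subset of the sphere $\partial D_0$, so its inclusion in $Y_0$ extends over the cone. There is no stable $(k+1)$-section because $Y_T=\varnothing$.

For (2), suppose that $\alpha$ is null-homotopic. Then the inclusion of $\bigcup_{x\ne0}D_x$ extends over $D_0$ with values in $Y_0$, which gives a $k$-section.

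Conversely, take a $k$-section. Its restriction to $\partial D_0$ and the inclusion of $\partial D_0$ are both carried by the contractible sets $D_{U(\tau)}\subseteq Y_0$. By Lemma 2.1(2), they are homotopic in $Y_0$. The restriction extends over the cone $D_0$, so $\alpha$ is null-homotopic.

For (3), apply Lemma 3.2 and repeat the proof of (2) with $J^m(Y_U)$ in place of $Y_U$, using (F2). It shows that a stable $k$-section exists if and only if $\partial D_0\to J^m(Y_0)$ is null-homotopic for some $m$. Now apply (F3). ∎

### 6.3 The class

Put $r=8(k+1)N$ and $\gamma=8q(k+1)$. Let
$$\mathcal X=(T\times[N])\sqcup([q]\times[r]),\qquad\text{so that}\qquad n=(k+1)N+\gamma N.$$
Write points of $I^{\mathcal X}$ as pairs $(t,v)$ accordingly. Say that $x\in T$ is *active* in $t$ if $t$ equals $1$ on all of $\{x\}\times[N]$. Let $\pi(v)\in I^q$ be the vector of averages of $v$ over the blocks $\{b\}\times[r]$. Define $\mathcal C$ by
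$$\overline{\mathcal C}=\left\{(t,v)\in\{\pm1\}^{\mathcal X}:\operatorname{dist}(\pi(v),Y_x)\le\tfrac14\text{ for every active }x\right\}.$$

We pass between $I^q$ and $I^{\mathcal X}$ with two continuous maps. The *encoder* is
$$e(p)_{b,c}=\operatorname{clip}\bigl(r(p_b+1)-2c+1\bigr)\qquad(b\in[q],\ c\in[r]).$$
It satisfies $\pi(e(p))=p$, and each block of $e(p)$ has at most one coordinate other than $\pm1$.

The *decoder* is $f(t,v)=\operatorname{clip}(2\pi(v))$. It satisfies
$$(t,v)\in\Gamma_{\overline{\mathcal C}}\ \text{ and $x$ is active in }t\quad\Longrightarrow\quad f(t,v)\in Y_x.\tag{9}$$
Indeed, the smallest face containing $(t,v)$ has a vertex $(t',v')$ with $\|\pi(v')-\pi(v)\|_\infty\le1/r$. This vertex lies in $\overline{\mathcal C}$, and $x$ is active in $t'$. Hence $\operatorname{dist}(\pi(v),Y_x)\le1/2$, and (5) applies.

**Lemma 6.2.** $\mathrm{VC}(\mathcal C)=\gamma N$.

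*Proof.* Since $Y_T=\varnothing$, (9) shows that every hypothesis $(\mathbf 1,v)$ lies in $\mathcal C$. So $\mathcal C$ shatters $[q]\times[r]$, which has size $\gamma N$.

By (3), it remains to show that $\overline{\mathcal C}$ strongly shatters every set $W$ of size $(k+1)N-1$. Choose $x\in T$ with $\{x\}\times[N]\not\subseteq W$, and choose $p\in Y_{T\setminus\{x\}}$. Outside $W$, set $t=-1$ and let $v$ be a rounding of $e(p)$. In every completion, $x$ is inactive and
$$\|\pi(v)-p\|_\infty\le2(|W|+1)/r=\tfrac14.$$
Thus every completion lies in $\overline{\mathcal C}$. ∎

**Lemma 6.3.**

1. *Let $1\le i\le k+1$. If $\Delta_{\le iN}$ stably fits into $\Gamma_{\overline{\mathcal C}}$, then there is a stable $i$-section.*
2. *Let $1\le i\le k$. If there is a stable $i$-section, then $\Delta_{\le(i+1)N-1}$ stably fits into $\Gamma_{\overline{\mathcal C}}$.*

*Proof.* For (1), associate with $w\in R_i$ the distribution that gives each point of $\{x\}\times[N]$ the label $+1$ and the mass $w_x/(N\|w\|_1)$. It lies in $\Delta_{\le iN}$, and this mass is at least $1/(iN)$ when $w_x=1$. Apply a $1/(iN)$-accurate stable map, followed by $f$. By (9), the result is a stable $i$-section.

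For (2), use Tietze's theorem to extend the section to a stable map from $P_i(T)$ to $I^q$. Given $\mu\in\Delta_{\le(i+1)N-1}$, put $s=\operatorname{clip}(\mu/\epsilon)$ and
$$w_x=\min_{c\in[N]}\ \min\bigl(1,\max(0,2s_{x,c})\bigr)\qquad(x\in T).$$
The support of $\mu$ contains at most $i$ of the sets $\{x\}\times[N]$, so $w\in P_i(T)$. For each value $p$ of the stable map at $w$, define
$$t_y=\max(-1,4s_y-3)\quad(y\in T\times[N]),\qquad v_y=s_y+(1-|s_y|)\,e(p)_y\quad(y\in[q]\times[r]).$$
These formulas are continuous in $(\mu,p)$, so they define a stable map to $I^{\mathcal X}$. It is $\epsilon$-accurate, because the output at $y$ equals $s_y$ whenever $s_y=\pm1$.

Let $(t',v')$ be a vertex of the smallest face containing $(t,v)$. If $x$ is active in $t'$, then $t_{x,c}>-1$ for all $c$. This forces $s_{x,c}>1/2$ for all $c$, so $w_x=1$ and $p\in Y_x$.

In each block, $v'$ differs from $e(p)$ only on the support of $\mu$ and in at most one other coordinate. Therefore
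$$\|\pi(v')-p\|_\infty\le2(i+1)N/r\le\tfrac14.$$
It follows that $(t',v')\in\overline{\mathcal C}$. Hence $(t,v)\in\Gamma_{\overline{\mathcal C}}$. ∎

### 6.4 Proof of Theorem C

By Lemmas 6.1 and 6.3,
$$\mathrm{fit}(\overline{\mathcal C})=\begin{cases}(k+1)N-1&\text{if }\alpha\text{ is stably null-homotopic},\\kN-1&\text{otherwise.}\end{cases}$$
Since $n\ge9(k+1)N$, Theorem A gives $\mathrm{LR}(\mathcal C)=n-\mathrm{fit}(\overline{\mathcal C})$. This is the stated formula, and Lemma 6.2 gives the VC dimension.

For the last assertion, suppose that $\mathcal E\supseteq\mathcal C$ is extremal and
$$\mathrm{VC}(\mathcal E)<(\gamma+1)N=n-kN.$$
By (3), the extremal class $\overline{\mathcal E}$ strongly shatters every set of size $kN$. So for each $U\subsetneq T$, the subclass
$$\mathcal D_U=\{(t,v)\in\overline{\mathcal E}:\text{every }x\in U\text{ is active in }t\}$$
is nonempty.

A nonempty subclass obtained from an extremal class by fixing labels has a contractible cubical complex [CCMW22, Proposition 4.12 and Theorem 3.1(6)]. Lemma 2.1 therefore gives a map
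$$g:R_k\to\Gamma_{\overline{\mathcal E}}\subseteq\Gamma_{\overline{\mathcal C}}$$
carried by $\tau\mapsto\Gamma_{\mathcal D_{U(\tau)}}$. By (9), $f\circ g$ is an ordinary $k$-section. Lemma 6.1(2) shows that $\alpha$ is null-homotopic. ∎
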